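# The Identification Threshold for Three-Way Fixed Effects in Sparse Three-Dimensional Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference that is valid under every fixed effect specification of a three-dimensional panel must allow for exporter-time, importer-time and pair effects together. We determine how much information survives these effects in sparse unbalanced panels with a fixed number of periods. When pairs are observed independently and units have finitely many types, we derive the exact limit of the residual degrees of freedom per unit and prove that it has a sharp threshold. Below the threshold, the slope is unidentified with probability bounded away from zero. Above it, the fixed effect estimator is root-$N$ consistent for regressors with i.i.d. innovations. With cells missing at random and at least three periods, this happens before any two periods permit consistent estimation, through contrasts that each involve a positive fraction of the repeatedly observed pairs. For deterministic networks with few short cycles, we prove an asymptotically exact counting rule. We also show that every family of observation patterns either reduces to two-way models or encodes arbitrary integer linear systems.

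## 1 Introduction

Consider the three-way fixed effect model
$$y_{ijt}=x_{ijt}\beta+\underbrace{\alpha_{it}+\gamma_{jt}+\delta_{ij}}_{\text{fixed effects}}+\varepsilon_{ijt},\qquad (i,j,t)\in\mathcal O\subseteq[N]\times[M]\times[T],\tag{1.1}$$
where $\mathcal O$ is the set of observed cells and $[n]=\{1,\dots,n\}$. In gravity analysis, $y_{ijt}$ is the log flow from exporter $i$ to importer $j$ in year $t$. The same equation is used for buyers and suppliers, and for banks and firms. It nests the specifications (I) $\alpha_i+\gamma_j$, (II) $\alpha_i+\gamma_j+\lambda_t$ of Mátyás (1997), and (III) $\alpha_{it}+\gamma_{jt}$.

Chiang, Rodrigue and Sasaki (2019) develop inference after selecting among such specifications, in balanced panels with approximately sparse effects. They leave two directions open: pair effects, and honest (uniformly valid) confidence intervals. We take up the question that arises when both are demanded and the effects are unrestricted. How much can be learned about $\beta$ in a short panel, whatever selection method is used?

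The answer is governed by the residual degrees of freedom $d$ of the dummies in (1.1). In a balanced panel, $d=(N-1)(M-1)(T-1)$. In disaggregated data, however, most pairs never trade and many trade intermittently. For two-way models, $d$ is then found by counting connected components. For (1.1), to our knowledge, neither a counterpart of this rule nor the density of observations needed for consistent estimation has been established.

We obtain three results, all for fixed $T$.

1. **An exact limit and a sharp threshold.** In sparse random panels with independent pairs, finitely many unit types and any distribution of observation patterns, $d/N$ converges to the value of an explicit finite-dimensional problem. At a critical density, $d$ passes from $O_p(1)$ to order $N$.
2. **A counting rule.** In any panel whose network has few short cycles, $d$ equals a combinatorial count, up to an explicit error.
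3. **A dichotomy.** If the observation patterns are subtrees of one tree on the periods, then (1.1) decomposes into two-way problems. Any other family of patterns can encode every homogeneous integer linear system.

The first result reveals a phenomenon that two-period panels do not have. Suppose that $M=N$ and each cell is observed independently with probability $\sqrt{c/N}$. Two periods permit consistent estimation when $c>1$, and not when $c<1$. With $T\ge3$ periods, the threshold falls to $c_T<\min\{1,4/T\}$. For $c_T<c<1$, all triple differences and all other contrasts of sublinear size together span a space of bounded dimension. Nevertheless, $d$ is of order $N$.

**Related Literature.** Lu, Miao and Su (2021) study the selection of fixed effects in three-dimensional panels. Balazsi, Matyas and Wansbeek (2018) give within transformations for incomplete data, and Weidner and Zylkin (2021) analyze three-way Poisson regression with fixed $T$. For unbalanced two-way models, see Abowd, Creecy and Kramarz (2002), Jochmans and Weidner (2019), and Czarnowske and Stammann (2026). Correia (2016) treats computation with more than two sets of effects.

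Our proofs draw on the theory of sparse matrices. Bordenave, Lelarge and Salez (2011) compute ranks of random graphs from local limits. Linial and Peled (2016) use local limits to locate a discontinuous transition in random simplicial complexes. Coja-Oghlan et al. (2020) give a rank formula for random matrices with prescribed row and column degrees. These formulas do not cover our design, in which the $T$ effects of a unit enter jointly. Our recursion takes values in the partitions of $[T]$, and we evaluate it through a trace identity for electrical networks.

The integrality argument in Lemma 2 is due to Lück (1994). Obtaining a bound from every solution of a distributional recursion follows an idea used for matchings, for example by Leconte, Lelarge and Massoulié (2013). Our count is a form of the *maximum excess* of Friedman (2015), who shows that it is attained by a twisted homology of suitable covering graphs. Theorem 2 concerns the original matrix, with an error per link that does not depend on its size. Universality results related to Theorem 3 are proved by De Loera and Onn (2006) for three-way tables and by Ding et al. (2022) for two-dimensional complexes. Our addition is the exact boundary in terms of observation patterns.

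**Organization:** Section 2 sets up the model and Section 3 describes the method. Section 4 states the main theorems, and Section 5 gives their consequences for inference. Section 6 treats randomly missing flows. Section 7 concludes.

## 2 The Model Framework

Exporters and importers are called *nodes*. A pair $e=(i,j)$ observed in at least two periods is a *link*, and its *pattern* $P_e\subseteq[T]$ is the set of those periods. The links form a bipartite network, and $m$ denotes their number. Pairs observed once are absorbed by $\delta_{ij}$ and play no role.

For $P\subseteq[T]$, let $V_P$ be the space of vectors in $\mathbb R^T$ that vanish outside $P$ and sum to zero. Write $V_e=V_{P_e}$. A *contrast* is an array orthogonal to all the dummies in (1.1). The contrasts form the space
$$\mathcal N=\Big\{(z_e)_e:\ z_e\in V_e\text{ for each link }e,\quad \sum_{e\ni v}z_e=0\text{ for each node }v\Big\}.\tag{2.1}$$
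Let $d=\dim\mathcal N$, and let $\Pi$ be the orthogonal projection onto $\mathcal N$. Given $(\mathcal O,x)$, the slope is identified from the mean of $y$ if and only if $\Pi x\neq0$. In that case the fixed effect estimator is $\widehat\beta=x'\Pi y/x'\Pi x$. Deleting a link $e$ lowers $d$ by
$$\dim\{z_e:z\in\mathcal N\}\in\{0,\dots,T-1\}.\tag{2.2}$$
We call $e$ *informative* if this number is positive.

Let $G_{ts}$ be the graph of links observed in both periods $t\ne s$, and let $\mathbf e_t$ be the $t$-th unit vector. Placing $\pm(\mathbf e_t-\mathbf e_s)$ alternately along a cycle of $G_{ts}$ gives a *two-period contrast*. A cycle of length four gives the usual triple difference. Let $\mathcal N_2$ be the span of all two-period contrasts. For a graph $G$, let $\operatorname{cyc}(G)$ be the number of edges, minus the number of nodes, plus the number of components.

We identify a partition $S$ of $[T]$ with the space of vectors that sum to zero on each of its blocks, and call such a space a *flat*. Thus $\dim S$ is $T$ minus the number of blocks. A sum of flats is the flat obtained by merging overlapping blocks. The intersection $S\cap V_P$ is the flat obtained by making each period outside $P$ a singleton.

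## 3 Overview of the Method

**Step 1: Count.** Split the pattern of each link into blocks, as if each block had its own pair effect. This amounts to choosing flats $W_e\subseteq V_e$. Subtracting equations from unknowns in (2.1) gives
$$d\ \ge\ \chi(W):=\sum_e\dim W_e-\sum_v\dim\Big(\sum_{e\ni v}W_e\Big).\tag{3.1}$$
Let $\chi^*$ be the maximum of $\chi(W)$ over all splittings.

**Step 2: Pass messages.** Each node tells each neighbor which comparisons of periods its other links can balance, and at what cost in variance. Where the network is locally a tree, these messages bound the diagonal of $\Pi$ from above. We show that, in the limit, the bounds add up exactly to a count of the form (3.1).

**Step 3: Transfer.** Because the dummies are integer valued, two large panels with the same local structure have nearly the same $d$ per link. We may therefore replace a panel by a locally identical one in which a good splitting is easy to exhibit.

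**Step 4: Exclude small contrasts.** When all graphs $G_{ts}$ are subcritical, we show that a contrast on a small fraction of the links must lie in $\mathcal N_2$. This sharpens $d=o_p(N)$ to $d=O_p(1)$ below the threshold.

## 4 The Main Theory

### 4.1 Random Panels

**Assumption 1 (Sparse Network).** $T$ is fixed and $N\to\infty$. Exporters and importers have types in disjoint finite sets $\mathcal A_1$ and $\mathcal A_2$. There are $(\pi_a+o(1))N$ nodes of type $a$, with $\pi_a>0$. Independently across pairs, a pair of types $(a,b)$ is a link with pattern $P$ with probability $c\,\kappa_N(a,b,P)/N$, where $c>0$ and $\kappa_N\to\kappa\not\equiv0$.

We extend $\kappa$ symmetrically, setting it to zero for two types on the same side. The distribution of patterns is unrestricted, so persistence, gaps, entry and exit are all allowed.

Let $\mu=(\mu_a)$ assign to each type the law of a random flat $S_a$. Call $\mu$ a *solution* if, for each $a$,
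$$S_a\ \overset{\text{law}}{=}\ \sum_{b,P}\ \sum_{k=1}^{n_{bP}}\big(S_b^{(P,k)}\cap V_P\big),\qquad n_{bP}\sim\text{Poisson}\big(c\pi_b\kappa(a,b,P)\big),\tag{4.1}$$
where $S_b^{(P,k)}\sim\mu_b$ and all variables on the right are independent. The solutions form a compact subset of a finite-dimensional space, and $S_a\equiv\{0\}$ is one of them. With $w_{abP}=c\pi_a\pi_b\kappa(a,b,P)$ and independent $S_a,S_b$, define
$$\mathcal B(\mu)=\sum_{a\in\mathcal A_1,\,b\in\mathcal A_2,\,P}w_{abP}\,E\dim\big(S_a\cap V_P+S_b\cap V_P\big)-\sum_a\pi_aE\dim S_a,$$
$$D(c)=\max\{\mathcal B(\mu):\mu\text{ is a solution}\}.\tag{4.2}$$

Let $\Lambda^{ts}$ be the matrix with entries $\pi_b\sum_{P\supseteq\{t,s\}}\kappa(a,b,P)$, and let $1/\bar c$ be the largest spectral radius among these matrices. Thus $\bar c$ is the density at which some $G_{ts}$ first acquires a giant component.

**Theorem 1 (Limit and Threshold).** *Suppose that Assumption 1 holds.*

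*(i) $d/N\to D(c)$ in probability. There is $c^*\in(0,\bar c\,]$ such that $D(c)=0$ for $c<c^*$ and $D(c)>0$ for $c>c^*$.*

*(ii) If $c<c^*$, then $d=O_p(1)$, $\liminf P(d=0)>0$, and the expected number of informative links is $o(N)$.*

*(iii) If $c<\bar c$, then $\dim\mathcal N_2=O_p(1)$. Moreover, there is $\epsilon>0$ such that, with probability tending to one, every contrast outside $\mathcal N_2$ is nonzero on more than $\epsilon N$ links.*

Appendix A.1 contains the proof. Section 6 shows that $c^*$ can be far below $\bar c$.

### 4.2 Deterministic Panels

Let $k_R$ be the smallest number of nodes that together meet every cycle of length at most $R$ in the network.

**Theorem 2 (Counting Rule).** *There is a constant $C_T$, depending only on $T$, such that for every panel and every integer $R\ge2$,*
$$0\le d-\chi^*\le (T-1)k_R+\frac{C_T\,m}{\log R}.$$

The proof is in Appendix A.2. In particular, $d=\chi^*+o(m)$ whenever $k_R=o(m)$ for each fixed $R$. No randomness or bound on degrees is required, and short cycles through a few hubs are harmless. The term $k_R$ cannot be dropped: for $T=2$, disjoint cycles of length four have $d=m/4$ and $\chi^*=0$.

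We next ask when connectivity gives an exact answer. Call a family $\mathcal P$ of patterns a *hypertree* if there is a tree $\mathcal T$ on $[T]$ in which every $P\in\mathcal P$ is connected. Uninterrupted spells form a hypertree, and so do patterns that share a base year. The family $\{1,2\},\{2,3\},\{1,3\}$ does not.

**Theorem 3 (Dichotomy).** *Fix a family $\mathcal P$ of patterns.*

*(i) If $\mathcal P$ is a hypertree, then every panel with patterns in $\mathcal P$ satisfies*
$$\mathcal N=\mathcal N_2,\qquad d=\sum_{ts\in\mathcal T}\operatorname{cyc}(G_{ts}).$$
*Every integer-valued regressor with $\Pi x\ne0$ has $x'\Pi x\ge1/(2N+2M)$.*

*(ii) Suppose that $\mathcal P$ is not a hypertree. Let $B$ be an integer matrix with $k$ columns, given by its nonzero entries, and put $n_B=k+\sum_{a,l}|B_{al}|$. In time $O(n_B)$ one can construct a panel with patterns in $\mathcal P$ and $O(n_B)$ observations, binary regressors $x_1,\dots,x_k$, and an integer $d_0$, such that*
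$$\{(x_1'z,\dots,x_k'z):z\in\mathcal N\}=\ker B,\qquad d=\dim\ker B+d_0.$$
*In particular, there are panels with $O(k)$ observations and a binary regressor for which $0<x'\Pi x\le T\,4^{1-k}$.*

The proof is in Appendix A.3. In case (ii), computing $d$ exactly is as hard as computing the rank of a general sparse matrix with bounded integer entries.

**Remark 1.** If the patterns in the support of $\kappa$ form a hypertree, then $c^*=\bar c$. Indeed, links with other patterns number $o_p(N)$, so Theorems 3(i) and 1(iii) give $d=o_p(N)$ for $c<\bar c$. Hence $c^*<\bar c$ requires interrupted spells.

## 5 Inference Robust to the Specification

**Assumption 2 (Regressor and Errors).** The regressor is a sum of arbitrary exporter-time, importer-time and pair terms and an innovation $\zeta_{ijt}$. Conditionally on $\mathcal O$, the following hold.

1. The innovations are i.i.d. from a fixed law with mean zero, variance $\tau^2>0$ and finite fourth moment. They are independent of the errors.
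2. The error vectors of different pairs are independent with mean zero. Their fourth moments are uniformly bounded, and the eigenvalues of their covariance matrices are bounded away from zero.

Let $\mathrm{se}^2=\|\Pi(y-x\widehat\beta)\|^2/\{(d-1)x'\Pi x\}$. A confidence set is *honest* at level $1-\alpha_0\in(0,1)$ if its coverage given $(\mathcal O,x)$ is at least $1-\alpha_0$ for all values of $\beta$ and of the effects in (1.1). It may be built by any method of model selection. Write $\Phi$ for the standard normal distribution function and $z_0=\Phi^{-1}(1-\alpha_0)$.

**Theorem 4 (Inference).** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $c>c^*$, then $(\widehat\beta-\beta)/\mathrm{se}\leadsto N(0,1)$ and $\mathrm{se}=O_p(N^{-1/2})$, uniformly over $\beta$ and all effects. If the errors are uncorrelated with common variance $\sigma^2$, then $N\,\mathrm{se}^2\to\sigma^2/\{\tau^2D(c)\}$ in probability.*

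*(ii) Let the errors be i.i.d. $N(0,\sigma^2)$ given $(\mathcal O,x)$, and let $\mathcal C$ be honest. The following hold at every parameter value, including those without fixed effects. If $c<c^*$, the expected length of $\mathcal C$ is infinite for all large $N$. If $c>c^*$, then for every $h$,*
$$\liminf P\big(\beta+h/\sqrt N\in\mathcal C\big)\ge\Phi\big(z_0-|h|\tau\sqrt{D(c)}/\sigma\big),$$
*and a one-sided Student interval based on $\widehat\beta$ attains this bound.*

The proof is in Appendix A.4. Given Theorem 1, part (ii) follows from the testing argument of Pratt (1961). Armstrong, Kolesár and Kwon (2020) give related limits on adaptation.

## 6 Randomly Missing Flows in Gravity Analysis

Let $\rho_T(u)$ be the probability that two given vertices are connected in a random graph on $[T]$ whose edges are present independently with probability $1-e^{-u}$. For example, $\rho_2(u)=1-e^{-u}$ and $\rho_3(u)=1-2e^{-2u}+e^{-3u}$.

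**Corollary 1 (Explicit Threshold).** *Let $M=N$, and let cells be observed independently with probability $\sqrt{c/N}$. Then Assumption 1 holds with $\bar c=1$, and*
$$D(c)=\binom T2\max_{u\ge0}\Big\{2\int_0^u\rho_T(v)\,dv-\frac{u^2}{c}\Big\},\qquad c^*=c_T:=\inf_{u>0}\frac{u^2}{2\int_0^u\rho_T(v)\,dv}.$$
*The thresholds satisfy $1=c_2>c_3>c_4>\cdots$ and $c_T<4/T$. For $T\ge3$, there is $j_T>0$ such that, for every $c>c_T$, the expected number of informative links is at least $(j_T-o(1))N$.*

The proof is in Appendix A.5. Numerically, $c_3\approx0.964$ and $c_5\approx0.70$.

For $T\ge3$, the share of informative links therefore jumps at the threshold. For $c_T<c<c_{T-1}$, the estimator $\widehat\beta$ is root-$N$ consistent under Assumption 2, yet removing any single year leaves only $O_p(1)$ degrees of freedom.

Specification (III) leaves of order $N^{3/2}$ degrees of freedom for every $c$. Even when (III) is true, Theorem 4(ii) shows that below $c_T$ no selection method yields an interval of finite expected length that remains honest against pair effects.

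## 7 Discussions

We have determined the information that survives three-way fixed effects in short sparse panels. When the patterns form a hypertree, it is measured by connectivity in two-period graphs. Otherwise it can come from contrasts that extend over a positive fraction of the network, which estimators built from small differences do not use.

The results have several limits. Formula (4.2) assumes independent links and finitely many types, and we do not determine the order of $d$ at $c=c^*$. Theorem 4(i) excludes errors whose variance depends on the innovations. The impossibility statements concern unrestricted effects, so they do not contradict the conjecture of Chiang, Rodrigue and Sasaki (2019) that their interval is honest under approximate sparsity.

# Mathematical Appendix

The *$r$-neighborhood* of a link consists of the links reachable from it in at most $r$ steps between adjacent links, together with their patterns. The letter $C$, without subscripts, denotes constants that do not depend on $N$.

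## A Proofs of the Main Results

### A.1 Proof of Theorem 1

Let $\mathbb T_a$ be the branching tree with a root of type $a$ in which each node of type $a'$ has independent Poisson$(c\pi_b\kappa(a',b,P))$ numbers of children of type $b$ attached with pattern $P$. Let $\mathbb T_{abP}$ consist of independent copies of $\mathbb T_a$ and $\mathbb T_b$ whose roots are joined by a link with pattern $P$.

The expected number of links of kind $(a,b,P)$ is $(w_{abP}+o(1))N$. By the usual branching approximation (Bollobás, Janson and Riordan, 2007), the $r$-neighborhood of such a link converges in law to that of the central link of $\mathbb T_{abP}$.

We repeatedly use Mecke's formula. It states that the expected sum of a function over the points of a Poisson process is obtained by adding one point to the process and integrating against the intensity.

**Step 1: Upper bound.** Apply Lemma 1 to $\mathbb T_a$, with no free nodes. Let $\mu_a^*$ be the law of $\sum_{e\ni v}A_{ev}$ at the root $v$. By Lemma 1(b) and the branching property, $\mu^*$ solves (4.1).

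Since $d=\sum_e\operatorname{tr}\Pi_{ee}$, Lemma 1(a) gives
$$\limsup Ed/N\le\sum_{a\in\mathcal A_1,b\in\mathcal A_2,P}w_{abP}\,E\operatorname{tr}C^r_e,$$
where $e$ is the central link of $\mathbb T_{abP}$. Let $r\to\infty$ by bounded convergence, and substitute the first identity of Lemma 1(c). By Mecke's formula, the $\eta$ terms at ends of type $a$ add up to $\pi_aE\sum_{e\ni v}\eta_{ev}$, computed at the root of $\mathbb T_a$. By the second identity of Lemma 1(c), this equals $\pi_aE\dim S_a$. Hence $\limsup Ed/N\le\mathcal B(\mu^*)$.

**Step 2: Lower bound.** Fix any solution $\mu$, and let $\nu_{bP}$ be the law of $S_b\cap V_P$. We construct an auxiliary random panel on the same nodes.

Independently give each node of type $a$ a *star*, consisting of Poisson$(c\pi_b\kappa(a,b,P))$ half-links of each kind $(b,P)$. Each half-link receives an independent *incoming* flat $A\sim\nu_{bP}$. Its *outgoing* flat $A'$ is the intersection of $V_P$ with the sum of the other incoming flats in its star. Label it $(a,b,P,A,A')$.

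By Mecke's formula, (4.1) and the law of large numbers, the number of half-links with this label, divided by $N$, converges in $L^1$ to
$$w_{abP}\,\nu_{bP}(A)\,\nu_{aP}(A').$$
The label $(b,a,P,A',A)$ has the same limit. Match these two classes uniformly at random to form links. Discard unmatched half-links, which number $o(N)$ in expectation.

We claim that, once flats are forgotten, this network has the same local limit as the original one. Explore it from a link of kind $(a,b,P)$. In the limit, its two flats are independent with laws $\nu_{aP}$ and $\nu_{bP}$, and a bounded exploration never revisits a node.

Consider following a half-link with incoming flat $A$. By Mecke's formula, the rest of the star at the other end is a Poisson star conditioned on sending $A$. It does not depend on the flat traveling in the opposite direction. By (4.1), an unconditioned star sends a flat with exactly the law of $A$. Averaging over $A$ therefore gives an unconditioned star, whose incoming flats are again independent with laws $\nu$. Induction on the depth proves the claim. In particular, parallel links number $o(N)$ in expectation, and we discard them too.

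In the auxiliary panel, take $W_e=A+A'$. At each node, every $W_e$ lies in the sum of the incoming flats of its star, and that sum has law $\mu_a$. Thus $E\chi(W)\ge N\mathcal B(\mu)-o(N)$. By (3.1) and Lemma 3, the original panel satisfies $\liminf Ed/N\ge\mathcal B(\mu)$.

It follows that $Ed/N\to D(c)=\mathcal B(\mu^*)$. Resampling one pair changes $d$ with probability $O(1/N)$, and by at most $T-1$. The Efron–Stein inequality gives $\operatorname{Var}d=O(N)$, so $d/N\to D(c)$ in probability.

**Step 3: Part (iii).** A *thread* is a path in some $G_{ts}$, where the two ends may coincide. If $c<\bar c$, each $c\Lambda^{ts}$ has spectral radius below one. Summing a geometric series over lengths shows that, for large $N$, the expected number of threads with two given ends is at most $C/N$. In particular, the expected total number of cycles in the graphs $G_{ts}$ is bounded. Hence $\dim\mathcal N_2=O_p(1)$.

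Threads with no common link occur independently. Put $\ell_k=\lceil3k/2\rceil$. The probability that some set of $k\le\epsilon N$ nodes contains the ends of $\ell_k$ link-disjoint threads is at most
$$\sum_{1\le k\le\epsilon N}\binom{N+M}{k}\frac{(Ck^2/N)^{\ell_k}}{\ell_k!}\le\sum_{1\le k\le\epsilon N}\Big(C'\sqrt{k/N}\Big)^k=o(1)$$
for small $\epsilon$.

Suppose that there is no such set, and let $z\in\mathcal N$ be nonzero on at most $\epsilon N$ links. In its support, no node has degree one. At a node of degree two, the two vectors are opposite. A path whose interior nodes have degree two therefore carries $\pm\xi$ for a single $\xi\neq0$. Since $\xi$ has at least two nonzero coordinates, the path is a thread.

If the support had $k\ge1$ nodes of degree at least three, then $k\le\epsilon N$ and these nodes would contain the ends of at least $\ell_k$ link-disjoint threads. So the support is a union of disjoint cycles. On each cycle, $\xi$ is a combination of vectors $\mathbf e_t-\mathbf e_s$ with $t,s$ in its support. Hence $z\in\mathcal N_2$.

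**Step 4: The threshold.** The panel at density $c$ is obtained from the panel at $c'>c$ by keeping each link with probability $c/c'$. Thus $D$ is nondecreasing. Put $c^*=\inf\{c:D(c)>0\}$. For small $c$, the trees $\mathbb T_a$ are finite almost surely. Then $\mu^*$ is trivial by Lemma 1(b), so $c^*>0$.

If $c>\bar c$, keep only two periods $t,s$ for which $c\Lambda^{ts}$ has spectral radius above one. This can only lower $d$. For the two-period panel, (4.1) reads $p_a=1-e^{-u_a}$ with $u=c\Lambda^{ts}p$ and $p_a=P(S_a\ne\{0\})$. The survival probabilities of the branching process give a nonzero solution. Its value is
$$\sum_a\pi_a\big(u_a-p_a-u_ap_a/2\big),$$
which is positive because $\tanh(u/2)<u/2$ for $u>0$. Hence $c^*\le\bar c$, and (i) is proved.

**Step 5: Part (ii).** Let $F_c$ be the set of informative links at density $c$. Differentiating the product measure and using (2.2),
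$$c\,\frac{\partial}{\partial c}Ed=E\sum_e\dim\{z_e:z\in\mathcal N\}\ge E|F_c|.$$
Adding links keeps informative links informative, so $E|F_c|$ is nondecreasing in $c$. For $c<c'<c^*$, integration gives $\log(c'/c)\,E|F_c|\le E_{c'}d=o(N)$.

Every contrast is supported on $F_c$. By Step 3, $\mathcal N=\mathcal N_2$ with probability tending to one, and so $d=O_p(1)$.

Finally, at density $c'$ the graphs $G_{ts}$ contain at most $C$ cycles with probability at least $1/2$. On this event, thinning to density $c$ destroys all of them with probability at least $(1-c/c')^C$. Hence $\liminf P(d=0)>0$. ∎

### A.2 Proof of Theorem 2

The lower bound is (3.1). For the upper bound, put $\Delta=\lceil R^{1/4}\rceil$. Let $U$ consist of $k_R$ nodes meeting all cycles of length at most $R$, together with all nodes of degree above $\Delta$. Then $|U|\le k_R+2m/\Delta$.

Replace each node in $U$ by free leaves, one for each of its links (see Appendix B). This only removes constraints. The resulting network $G$ thus has $d(G)\ge d$, and it has no cycle of length at most $R$.

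Apply Lemma 1 to $G$ and set $W_e=A_{eu}+A_{ev}$ for $e=uv$. By Lemma 1(b), $\sum_{e\ni v}W_e=\sum_{e\ni v}A_{ev}$ at each node that is not free. Summing Lemma 1(c) over links gives
$$\sum_e\operatorname{tr}C_e=\sum_e\dim W_e-\sum_{v\notin U}\dim\Big(\sum_{e\ni v}W_e\Big)\le\chi^*+(T-1)|U|.\tag{A.1}$$

A finite graph has finite covering graphs of arbitrarily large girth, because free groups are residually finite. Given $r$, take a $k$-sheeted cover $\widetilde G$ of $G$ in which all $r$-neighborhoods are trees, and lift the patterns and the free leaves. By Lemma 1(a), $d(\widetilde G)\le k\sum_e\operatorname{tr}C^r_e$, where the sum is over the links of $G$.

Let $H$ and $\widetilde H$ be the matrices of Lemma 2 for $G$ and $\widetilde G$. For $j\le R$, each term of $\operatorname{tr}H^j$ traces a closed walk of length at most $R$ in $G$. Such a walk lies in a tree, so each of its $k$ lifts is closed. Conversely, closed walks in $\widetilde G$ project to closed walks. Thus $\operatorname{tr}\widetilde H^j=k\operatorname{tr}H^j$. With $L=T+2\Delta$, Lemma 2 yields
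$$d\le\operatorname{tr}(I-H/L)^R=\frac1k\operatorname{tr}(I-\widetilde H/L)^R\le\sum_e\operatorname{tr}C^r_e+Tm\Big(\frac3{\log R}+e^{-\sqrt R/L}\Big).$$
Let $r\to\infty$ and use (A.1). Both $1/\Delta$ and $e^{-\sqrt R/L}$ are at most a constant depending on $T$ times $1/\log R$. ∎

### A.3 Proof of Theorem 3

**Part (i).** The vectors $\mathbf e_t-\mathbf e_s$, $ts\in\mathcal T$, are linearly independent, and those with $t,s\in P$ span $V_P$. In this basis, (2.1) separates into one scalar system for each $ts\in\mathcal T$. Its solutions form the cycle space of the bipartite graph $G_{ts}$. This proves the two identities.

If $x$ is integer valued and $\Pi x\ne0$, some two-period contrast $z$ has $|x'z|\ge1$. Since $\|z\|^2\le2(N+M)$, the Cauchy–Schwarz inequality gives the bound.

**Part (ii).** We use a theorem of Flament (1978) and Slater (1978). A family of sets is a hypertree if and only if its intersection graph has no induced cycle of length four or more, and every pairwise intersecting subfamily has a common element.

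*A ring of patterns.* We first find sets $P_1,\dots,P_\ell$, with $\ell\ge3$ and indices read cyclically, that have three properties. Each is an intersection of members of $\mathcal P$. Each $J_i=P_i\cap P_{i+1}$ is nonempty. Any period that lies in more than one of the sets lies in exactly two, which are consecutive.

An induced cycle of length at least four provides such sets. Otherwise, take a minimal pairwise intersecting subfamily $Q_1,\dots,Q_n$ with empty intersection. Then $n\ge3$, and the sets $P_i=Q_i\cap\bigcap_{j\ge4}Q_j$, $i=1,2,3$, have the three properties by minimality.

A path of odd length whose interior nodes have degree two acts in (2.1) as a single link, whose pattern is the intersection of the patterns on the path. We may therefore use $P_1,\dots,P_\ell$ as patterns at constant cost.

*Three partitions.* For column $l$ of $B$, create a chain of $2(1+\sum_a|B_{al}|)$ items. In each chain, make positions $\{1,2\},\{3,4\},\dots$ blocks of a partition $\mathcal H_1$, and positions $\{2,3\},\{4,5\},\dots$ blocks of $\mathcal H_2$.

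For each nonzero row $a$, form a block of $\mathcal H_3$ by taking $|B_{al}|$ items of chain $l$ not used by another row, for every $l$. Take them at odd positions if $B_{al}>0$ and at even positions if $B_{al}<0$. Add one further item. Complete each partition by one block containing that item and all items not yet covered.

A function $f$ on the items sums to zero on all blocks exactly when three conditions hold: it alternates between $\xi_l$ and $-\xi_l$ on chain $l$, $B\xi=0$, and its total is zero. The last condition only fixes the value at the added item. These functions are therefore in linear bijection with $\ker B$.

*The panel.* Put $\mathcal H_i=\mathcal H_3$ for $3<i\le\ell$. The exporters are the items. There is one importer for each block of each $\mathcal H_i$, and each item is joined to its block in $\mathcal H_i$ with pattern $P_i$.

By the ring properties, the constraint at item $u$ says that its $i$-th link carries $g_i(u)-g_{i-1}(u)$, where $g_i(u)$ is supported on $J_i$. Membership in $V_{P_i}$ says that all the $g_i(u)$ have the same coordinate sum $f(u)$. The importer constraints say that $g_i$ sums to zero on the blocks of $\mathcal H_i$ and of $\mathcal H_{i+1}$.

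Fix $t_i\in J_i$ and write $g_i=f\mathbf e_{t_i}+g_i^\circ$ with $g^\circ_i(u)\in V_{J_i}$. The constraints separate. The function $f$ ranges over the copy of $\ker B$ above. The functions $g_i^\circ$ contribute
$$d_0=\sum_i(|J_i|-1)\operatorname{cyc}(\Gamma_i)$$
dimensions, where $\Gamma_i$ is the bipartite multigraph in which each item joins its blocks in $\mathcal H_i$ and $\mathcal H_{i+1}$. This number is computable in linear time.

Let $x_l$ indicate the periods $J_1$ on the $P_1$-link at the first item of chain $l$. If that link is represented by a path, use the first link of the path. Then $x_l'z=\xi_l$, as required.

For the last assertion, take the equations $\xi_{l+1}=2\xi_l$. Then $\Pi x_k=2^{k-1}\Pi x_1\ne0$ and $\|x_k\|^2\le T$, so $x_1$ has the stated property. ∎

### A.4 Proof of Theorem 4

**Part (i).** We have $\Pi x=\Pi\zeta$ and $\widehat\beta-\beta=\zeta'\Pi\varepsilon/\zeta'\Pi\zeta$. Neither this expression nor se involves $\beta$ or the effects, which gives uniformity.

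Condition on $\mathcal O$, and let $\Sigma$ be the error covariance matrix. The squared entries of $\Pi$ sum to $d$. Independence across pairs and the moment bounds therefore give
$$\zeta'\Pi\zeta=\tau^2d+O_p(\sqrt d),\qquad\varepsilon'\Pi\varepsilon=\operatorname{tr}(\Pi\Sigma)+O_p(\sqrt d),$$
$$E\sum_{o\in\mathcal O}(\Pi\varepsilon)_o^4\le C\sum_{o\in\mathcal O}\Pi_{oo}^2\le Cd.$$
Also, $\operatorname{tr}(\Pi\Sigma)/d$ is bounded and bounded away from zero.

Lyapunov's theorem, applied conditionally on $(\mathcal O,\varepsilon)$, shows that $\zeta'\Pi\varepsilon/(\tau\|\Pi\varepsilon\|)\leadsto N(0,1)$. The residual sum of squares equals $\varepsilon'\Pi\varepsilon-O_p(1)$. The claims now follow from $d/N\to D(c)>0$.

**Part (ii).** Raise $\beta$ by $b$ and subtract $b(I-\Pi)x$ from the array of fixed effects. This moves the mean of $y$ by $b\Pi x$. Honesty at the new parameter value and the Neyman–Pearson lemma imply that, at the original value,
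$$P(\beta+b\in\mathcal C\mid\mathcal O,x)\ge\Phi\big(z_0-|b|\,\|\Pi x\|/\sigma\big).$$
If $c<c^*$, the event $d=0$ has positive probability for large $N$. On that event the bound is $1-\alpha_0$ for all $b$, and integration over $b$ gives infinite expected length.

If $c>c^*$, take $b=h/\sqrt N$ and use $\|\Pi x\|^2/N\to\tau^2D(c)$. The one-sided Student intervals, taken to be $\mathbb R$ when undefined, are honest. By (i), the one that is bounded on the side of $h$ attains the limit. ∎

### A.5 Proof of Corollary 1

There is one type on each side, with $\kappa(P)=1$ for $|P|=2$ and $\kappa(P)=0$ otherwise. Hence $\bar c=1$. Write $K=\binom T2$.

Consider a solution that is invariant under permuting the periods and exchanging the two sides. Let $p$ be the probability that two given periods share a block, and put $u=cp$. By (4.1), $S$ is the partition into components of a random graph with edge probability $1-e^{-u}$. Therefore $u=c\rho_T(u)$. Conversely, each root of this equation gives a solution.

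Adding an edge raises $\dim S$ exactly when its ends are not connected. Hence $E\dim S=K\int_0^u(1-\rho_T)$, and
$$\mathcal B=Kc(2p-p^2)-2E\dim S=K\Big\{2\int_0^u\rho_T-\frac{u^2}c\Big\}.$$
The maximizing solution $\mu^*$ is invariant by construction. Every maximizer over $u\ge0$ of the last expression solves $u=c\rho_T(u)$. The formulas for $D$ and $c_T$ follow.

The ratio defining $c_T$ tends to one as $u\downarrow0$ and to infinity as $u\to\infty$. Since $\rho_2(u)<u$, we have $c_2=1$. For $T\ge3$, we have $\rho_T(u)\ge\rho_3(u)=u+u^2/2+O(u^3)$. Thus $c_T<1$, and the infimum is attained at some $u_T>0$. The strict inequality $\rho_{T+1}>\rho_T$ on $(0,\infty)$ then gives $c_{T+1}<c_T$.

From $E\dim S<T-1$ we get $2\int_0^u\rho_T>2u-4/T$. Taking $u=4/T$ gives $c_T<4/T$.

Finally, let $T\ge3$ and thin the links from density $c$ to density $c_T$. By (2.2), this lowers $Ed$ by at most $(T-1)(1-c_T/c)E|F_c|$. On the other hand, $D(c_T)=0$ and $D(c)\ge Ku_T^2(1-c_T/c)/c_T$. The last claim follows with $j_T=Tu_T^2/(2c_T)$. ∎

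## B Auxiliary Lemmas

In this section, some nodes of degree one may be declared *free*. This means that their constraints are omitted from (2.1).

### B.1 Message Passing

Let $\Pi_{ee}$ be the diagonal block of $\Pi$ for link $e$, padded with zeros to size $T\times T$.

**Lemma 1 (Trace Identity).** *Consider a finite or infinite network with finite degrees. One can assign to each link $e=uv$ positive semidefinite matrices $I\succeq C_e^r\downarrow C_e$, flats $A_{eu},A_{ev}\subseteq V_e$, and numbers $\eta_{eu},\eta_{ev}\in[0,T]$. The assignment is invariant under relabeling and has the following properties.*

*(a) $C^r_e$ depends only on the $r$-neighborhood of $e$ and is unchanged on passing to a covering graph. If the network is finite and this neighborhood is a tree, then $\Pi_{ee}\preceq C_e^r$.*

*(b) If $u$ is not free, then $A_{ev}=V_e\cap\sum_{f\ni u,f\ne e}A_{fu}$. In a tree, $A_{ev}$ depends only on $P_e$ and the branch behind $u$.*

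*(c) We have $\eta_{ev}=0$ if $v$ is free, and*
$$\operatorname{tr}C_e=\dim(A_{eu}+A_{ev})-\eta_{eu}-\eta_{ev},$$
$$\sum_{e\ni v}\eta_{ev}=\dim\sum_{e\ni v}A_{ev}\quad\text{if }v\text{ is not free.}$$

*Proof.* For a positive semidefinite matrix $X$, put $q[X](z)=\sup_w(2w'z-w'Xw)$. This equals $z'X^+z$ on the range of $X$ and $+\infty$ elsewhere. Every positive definite quadratic form on a subspace arises in this way from a unique $X$. We use three elementary facts.

- The map $X\mapsto q[X]$ reverses order in both directions, and $X_r\downarrow X$ implies $q[X_r]\uparrow q[X]$.
- $q[\sum_kX_k](z)=\min\{\sum_kq[X_k](z_k):\sum_kz_k=z\}$.
- Let $g$ be a standard normal vector in a Euclidean space and let $J$ be a linear map. If $Jg$ has covariance $X$, then $q[X](z)=\min\{\|\xi\|^2:J\xi=z\}$.

*Construction.* Let $X^0_{ev}$ be the projection onto $V_e$. If the other end $u$ of $e$ is free, keep $X^r_{ev}=X^0_{ev}$ for all $r$. Otherwise define
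$$q[X^{r+1}_{ev}](z)=\|z\|^2+q\Big[\sum_{f\ni u,\,f\ne e}X^r_{fu}\Big](z)\quad\text{for }z\in V_e,\tag{B.1}$$
with value $+\infty$ outside $V_e$. By induction, $X^r_{ev}$ decreases in $r$. By the first fact, the limits $X_{ev}$ satisfy (B.1) without superscripts.

Let $A_{ev}$ be the range of $X_{ev}$. Comparing the sets on which the two sides of (B.1) are finite gives (b).

To see that $A_{ev}$ is a flat, we show that each $X^r_{ev}$ is a weighted graph Laplacian on $[T]$. This holds for $r=0$, and sums of Laplacians are Laplacians. For a Laplacian $Y$, the number $q[Y](z)$ is the least energy of an electrical flow with net injections $z$. Attach a new terminal to each $t\in P_e$ by a unit resistor. Then (B.1) is the least energy for injections $z$ at the terminals. Eliminating the other vertices by Schur complements yields a Laplacian with this energy, which completes the induction. A limit of Laplacians is a Laplacian, and its range is the flat of its connected components.

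*Part (a).* Define $C^r_e$ by
$$q[C^r_e](z)=q[X^r_{eu}](z)+q[X^r_{ev}](z)-\|z\|^2.\tag{B.2}$$
These matrices decrease to a limit $C_e$, which satisfies (B.2) without superscripts. Locality and invariance under covers follow from the recursion.

Suppose that the $r$-neighborhood of $e$ is a tree. By the second fact and induction, $q[C^r_e](z)$ is the minimum of $\sum_f\|z_f\|^2$ subject to $z_e=z$, to $z_f\in V_f$, and to the node constraints within distance $r-1$ of an end of $e$. By the third fact, $q[\Pi_{ee}](z)$ is the same minimum subject to all node constraints. Hence $\Pi_{ee}\preceq C^r_e$.

*Part (c).* Let $\xi_e\sim N(0,C_e)$, and put
$$\theta_{ev}=E\,q[X_{ev}](\xi_e),\qquad\eta_{ev}=\dim A_{ev}-\theta_{ev}.$$
The range of $C_e$ is $A_{eu}\cap A_{ev}$, and $E\,q[C_e](\xi_e)$ is its dimension. Since $0\le q[X_{ev}]\le q[C_e]$, we obtain $\eta_{ev}\in[0,T]$. Taking expectations in (B.2) gives
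$$\dim(A_{eu}\cap A_{ev})=\theta_{eu}+\theta_{ev}-\operatorname{tr}C_e.$$
The dimension formula for a sum of two subspaces turns this into the first identity. If $v$ is free, then $C_e=X_{ev}$, so $\eta_{ev}=0$.

If $v$ is not free, consider the space
$$\Big\{(z_e)_{e\ni v}:z_e\in A_{ev},\ \sum_{e\ni v}z_e=0\Big\}$$
with squared norm $\sum_eq[X_{ev}](z_e)$. Its dimension is $\sum_e\dim A_{ev}-\dim\sum_eA_{ev}$.

Take a standard normal vector in this space. By the second and third facts, the covariance of its $e$-th coordinate corresponds to the form
$$q[X_{ev}]+q\Big[\sum_{f\ni v,\,f\ne e}X_{fv}\Big].$$
By (B.1) and (B.2), this form is $q[C_e]$. The expected squared norm of the vector is therefore $\sum_e\theta_{ev}$. It also equals the dimension of the space, which proves the second identity. ∎

### B.2 Local Approximation of the Degrees of Freedom

**Lemma 2 (Polynomial Approximation).** *Consider a finite network with $m$ links and degrees at most $\Delta$. Let $Z$ be the matrix of pair dummies and of node-period dummies for nodes that are not free, with one row for each cell of a link. Put $H=ZZ'$ and $L=T+2\Delta$. For every integer $R\ge2$,*
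$$0\le\operatorname{tr}(I-H/L)^R-d\le Tm\Big(\frac3{\log R}+e^{-\sqrt R/L}\Big).$$

*Proof.* The matrix $H$ is positive semidefinite with nonnegative integer entries, and $d=\dim\ker H$. Its row sums are at most $L$, so its eigenvalues lie in $[0,L]$. This gives the lower bound.

The product of the nonzero eigenvalues is, up to sign, a coefficient of the characteristic polynomial. It is therefore at least one. Let $s$ be the number of eigenvalues in $(0,R^{-1/2}]$. Since $\log\lambda\le\lambda/2$ and $\operatorname{tr}H\le3Tm$,
$$0\le\sum_{\lambda>0}\log\lambda\le-\frac s2\log R+\frac{3Tm}2.$$
Thus $s\le3Tm/\log R$. Each of these eigenvalues contributes at most one to the trace. Each larger eigenvalue contributes at most $e^{-\sqrt R/L}$. ∎

**Lemma 3 (Locality).** *Consider two sequences of random panels. Suppose that, for each $r$, the expected number of links with any given $r$-neighborhood, divided by $N$, has the same limit in both. Suppose also that, in both, these limits sum over neighborhoods to $\lim Em/N<\infty$. Then the two values of $Ed/N$ differ by $o(1)$.*

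*Proof.* Delete every link with an end of degree above $\Delta$. By (2.2), this changes $Ed/N$ by at most $\epsilon_\Delta+o(1)$, where $\epsilon_\Delta\to0$ as $\Delta\to\infty$ by the summability assumption.

For the remaining panel, $\operatorname{tr}(I-H/L)^R$ is a sum over the original links of a bounded function of the $(R+2)$-neighborhood. Its expectation, divided by $N$, thus has the same limit in both sequences. Apply Lemma 2, and let $N$, $R$ and $\Delta$ tend to infinity in this order. ∎
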